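\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{lem*}{Lemma}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\inn}{\operatorname{int}}

\title{Complexity of Scheduling Charging\\ for a Fixed Number of Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When electric vehicles share a connection of limited capacity, a provider must decide which of their requests to honor. In the \emph{charge scheduling problem} of de Weerdt, Albert and Conitzer, a vehicle may state many all-or-nothing requests, each for some level of charge by some deadline. The problem is NP-hard, but their reductions use many vehicles. We ask what happens when the vehicles are few and the horizon is long. We show that $n$ vehicles with $K$ requests can be scheduled optimally in time $K^{O(n)}N^{O(1)}$, where $N$ is the input length. This holds for arbitrary time-varying supply and speed limits, with all numbers in binary, so the problem is in P for every fixed number of vehicles. The algorithm solves a more general problem: finding a most valuable nonnegative subarray of an $n$-dimensional Monge array. Under the Exponential Time Hypothesis the exponent cannot be reduced to $o(n)$, even with unit supply and polynomial demand. If requests with partial credit may be mixed in, then three vehicles with gaps in their availability already make the problem NP-hard.
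\end{abstract}

\section{Introduction}

In a household, an apartment building or a small depot, a handful of electric vehicles share one connection to the grid. The capacity left for them changes through the day, each charger has its own limit, and a vehicle is not always plugged in. An owner may also care about more than her departure time. She may want a small reserve in the evening in case of an emergency, a larger one by midnight, and a full battery in the morning. When the connection cannot support all such wishes, the provider has to choose among them.

\citet{dWAC} formalized this choice as the \emph{charge scheduling problem}, and classified it by the number of periods, the size of the demands and the model of charging speed. They proved it weakly NP-hard for one period, and strongly NP-hard for a long horizon with three deadlines per vehicle. These reductions create a vehicle for every item or set of the source instance. This raises the question whether the problem is still hard \emph{for a small fleet}.

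With one deadline for each of $n$ vehicles, one can try all $2^n$ sets of requests. With multiple deadlines, even three vehicles have exponentially many such sets. Keeping track of their states of charge gives only a pseudo-polynomial algorithm, and weak NP-hardness is the natural guess, since one vehicle could collect a subset sum of the energy that the others leave unused. Closely related problems are hard for just this reason.

We show that the guess is wrong, unless $\mathrm{P}=\mathrm{NP}$. Every variant of the problem, with $n$ vehicles, $K$ requests and input length $N$, can be solved exactly in time $K^{O(n)}N^{O(1)}$. The same holds for any supply described by an efficiently computable polymatroid, such as a lossless network with line limits and stationary batteries. It follows that a fixed number of chains of jobs can be scheduled preemptively on uniform machines, minimizing the weight of late jobs, in polynomial time. To our knowledge, such results were previously available only without speed limits, that is, for a single machine. We also show that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).

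We begin with the model and its connection to scheduling with few chains. The main section then gives the algorithm, the lower bound, and a hardness result for partial credit. We close with larger fleets, incentives and open questions.

\section{The Charge Scheduling Problem}

We use the model of \citet{dWAC}. There are periods $T=\{1,\dots,|T|\}$, each with a perishable supply $m_t$, and $n$ agents. Agent $i$ has a speed limit $s_{i,t}$ in period $t$, which may be infinite. An \emph{allocation} consists of real numbers $a_i(t)$ with
\[
0\le a_i(t)\le s_{i,t}\qquad\text{and}\qquad \sum_i a_i(t)\le m_t .
\]
The charge of agent $i$ after period $t$ is $\bar a_i(t)=\sum_{t'\le t}a_i(t')$. The agent has $K_i\ge1$ triples $(v_{i,k},d_{i,k},w_{i,k})$, each consisting of a value, a deadline and a demand. A triple is \emph{met} if $\bar a_i(d_{i,k})\ge w_{i,k}$. Meeting it consumes no energy, so an evening reserve also counts towards the morning's demand. The goal is to maximize \emph{welfare}, the total value of the triples met.

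All finite data are nonnegative integers in binary, and supplies are listed period by period. Rational data can be scaled. We write $N$ for the input length, $K=\sum_iK_i$ for the number of triples (we assume $K\ge2$), and $M_t=m_1+\dots+m_t$ for the cumulative supply. We distinguish the following variants.
\begin{itemize}
\item The \emph{charging speed} is \emph{unbounded} if all $s_{i,t}=\infty$, is \emph{fixed} if $s_{i,t}=s_i$, and has \emph{gaps} if all $s_{i,t}\in\{0,\infty\}$. Our algorithms allow arbitrary $s_{i,t}$.
\item The \emph{demand} is \emph{constant}, \emph{polynomial} or \emph{unbounded}, according to the bound on $W=\max_{i,k} w_{i,k}$.
\item More generally, under \emph{polymatroid supply} the allocations are the vectors $a\ge0$ with $\sum_{(i,t)\in S}a_i(t)\le\rho(S)$ for every set $S$ of agent--period pairs. Here $\rho$ is integer-valued, monotone, submodular and computable in polynomial time, and $\rho(\emptyset)=0$.
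\end{itemize}
The model with speed limits is the case
\[
\rho(S)=\sum_t\min\Big\{m_t,\sum_{i:(i,t)\in S}s_{i,t}\Big\}.
\]
The amounts that a capacitated flow network can deliver to its sinks also form a polymatroid \citep{Meg}. Applied to a time-expanded network, this covers line limits and lossless stationary storage.

\section{Relation to Scheduling with Few Chains}

In three-field notation, $1|\mathit{chains}|\sum v_jU_j$ asks to sequence chains of jobs on one machine so that the total value of the late jobs is minimal. Charging with unbounded speed reduces to this problem. Measure time by cumulative supply, sort the triples of each agent by demand, and turn them into a chain whose job lengths are the differences between consecutive demands. The due date of a job is $M_{d_{i,k}}$. Preemption is of no use on one machine without release times.

This problem is strongly NP-hard \citep{LRK}, but \citet[Theorem~1.3]{EHK} solve it by dynamic programming when the number of chains is fixed. Theirs is the closest earlier result, and it answers our question for unbounded speed. \citet{DNS} give a similar algorithm for one machine with time windows and precedence constraints of bounded width. Such algorithms work because, on one machine, it suffices to consider moments at which every chain is between two jobs.

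With speed limits or gaps, vehicles must charge in parallel, and such moments need not exist. For nonpreemptive scheduling this makes a real difference. The problem $P2|\mathit{chains}|C_{\max}$, minimizing the makespan on two identical machines, is weakly NP-hard for three chains \citep{vB}. The preemptive problem on machines of different speeds, $Q|\mathit{chains},\mathit{pmtn}|\sum v_jU_j$, is a special case of our model.

\begin{prop}\label{prop:uniform}
The problem $Q|\mathit{chains},\mathit{pmtn}|\sum v_jU_j$ with $n$ chains reduces in polynomial time to charge scheduling with $n$ agents and polymatroid supply.
\end{prop}
\begin{proof}
Cut time at the due dates, and let $\Delta_t$ be the length of the $t$-th interval. Each chain becomes an agent. Each job becomes a triple whose demand is the total length of that job and its predecessors.

Let $\phi(j)$ be the total speed of the $j$ fastest machines, or of all machines if there are fewer than $j$. Given amounts of work on the chains fit preemptively into interval $t$ if and only if, for all $j$, any $j$ of them sum to at most $\Delta_t\phi(j)$ \citep{HLS}. As $\phi$ is nondecreasing and concave, these constraints define a polymatroid \citep[see also][]{FG}. A job is on time exactly when its triple is met. All remaining work can be done after the last due date.
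\end{proof}

\section{Complexity in the Number of Agents}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|}
\multicolumn{1}{l}{\emph{demand}}&\multicolumn{1}{c}{\emph{gaps}}&\multicolumn{1}{c}{\emph{fixed speed}}&\multicolumn{1}{c}{\emph{unbounded speed}}\\
\cline{2-4}
constant&$2^{O(n)}N^{O(1)}$ (P\ref{prop:simple})&$2^{O(n)}N^{O(1)}$ (P\ref{prop:simple})&$2^{O(n)}N^{O(1)}$ (P\ref{prop:simple})\\
\cline{2-4}
polynomial&$N^{\Theta(n)}$ (P\ref{prop:simple}, T\ref{thm:lower})&$N^{\Theta(n)}$ (P\ref{prop:simple}, T\ref{thm:lower})&$N^{\Theta(n)}$ (P\ref{prop:simple}, T\ref{thm:lower})\\
\cline{2-4}
unbounded&$N^{\Theta(n)}$ (T\ref{thm:main}, T\ref{thm:lower})&$N^{\Theta(n)}$ (T\ref{thm:main}, T\ref{thm:lower})&$N^{\Theta(n)}$ ($*$, T\ref{thm:lower})\\
\cline{2-4}
\end{tabular}
\caption{Running time for $n$ agents with multiple deadlines and an arbitrary horizon. P stands for Proposition and T for Theorem. The lower bounds assume ETH. The upper bound marked $*$ follows from \citet{EHK}.}
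\label{tab}
\end{table}

Table~\ref{tab} summarizes the results. We start with the standard dynamic program, which suffices when demands are small.

\begin{prop}\label{prop:simple}
Charge scheduling with arbitrary speed limits can be solved in time $(W+1)^{2n}N^{O(1)}$.
\end{prop}
\begin{proof}
No agent needs a charge above $W$. Meeting a given set of triples is a flow problem with integer bounds: period $t$ sends $a_i(t)$ to a node $(i,t)$, which passes $\bar a_i(t)$ on to $(i,t+1)$. So some optimal allocation has all its charge vectors in $\{0,\dots,W\}^n$. Go through the periods in order, and try every pair of consecutive charge vectors.
\end{proof}

To remove the dependence on $W$, we first eliminate the allocation from the problem. We then give a dynamic program that does not follow the order of time.

\subsection{From Deadlines to Monge Arrays}

Number the triples of agent $i$ from $1$ to $K_i$ by nondecreasing deadline. Add two dummy triples with value and demand zero: number $0$ has deadline $0$, and number $K_i+1$ has deadline $|T|$. A \emph{cut} $Z=(Z_1,\dots,Z_n)$ names one triple of each agent. Define
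\[
S(Z)=\{(i,t):1\le t\le d_{i,Z_i}\},\qquad G(Z)=\rho(S(Z))-\sum_i w_{i,Z_i}.
\]
Thus $G(Z)$ is the energy that can reach these $n$ triples in time, minus the energy they ask for.

Cuts are ordered coordinatewise, and $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The map $S$ turns these operations into intersection and union. Since $\rho$ is submodular,
\begin{equation}\label{eq:monge}
G(Z)+G(Z')\ \ge\ G(Z\wedge Z')+G(Z\vee Z')\qquad\text{for all }Z,Z'.
\end{equation}
An array with this property is called a \emph{Monge array} \citep{BKR}. The next statement is a form of the max-flow min-cut theorem.

\begin{prop}\label{prop:cuts}
For each $i$, let $X_i\subseteq\{0,\dots,K_i+1\}$ contain both dummies. Some allocation meets all triples in $X_1,\dots,X_n$ if and only if $G(Z)\ge0$ for all $Z\in X_1\times\dots\times X_n$.
\end{prop}
\begin{proof}
If $a$ meets these triples, then $\sum_iw_{i,Z_i}\le\sum_{(i,t)\in S(Z)}a_i(t)\le\rho(S(Z))$ for each such $Z$.

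Suppose that no allocation meets them all. The allocations form a nonempty polytope. By Farkas' lemma there are multipliers $y_{i,k}\ge0$, zero for $k\notin X_i$, such that
\begin{equation}\label{eq:farkas}
\max_a\sum_{i,k}y_{i,k}\,\bar a_i(d_{i,k})<\sum_{i,k}y_{i,k}\,w_{i,k}.
\end{equation}
For $\theta>0$, let $Z_i(\theta)$ be the largest $k$ with $\sum_{k'\ge k}y_{i,k'}\ge\theta$, or $0$ if there is none. Then $Z_i(\theta)\in X_i$. For $k\ge1$, we have $Z_i(\theta)=k$ on an interval of length $y_{i,k}$. So the right side of \eqref{eq:farkas} equals $\int_0^\infty\sum_iw_{i,Z_i(\theta)}\,d\theta$.

On the left side, $a_i(t)$ has coefficient $p_{i,t}=\sum_{k:d_{i,k}\ge t}y_{i,k}$. The greedy theorem of \citet{Edm} states that, for $p\ge0$, the maximum of $p\cdot a$ over the polymatroid is $\int_0^\infty\rho(\{(i,t):p_{i,t}\ge\theta\})\,d\theta$. The set in this integral is $S(Z(\theta))$. Hence \eqref{eq:farkas} says that $\int_0^\infty G(Z(\theta))\,d\theta<0$, and so $G(Z(\theta))<0$ for some $\theta$.
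\end{proof}

For two agents, the negative entries of $G$ are the edges of a bipartite graph. We need a most valuable independent set containing the dummies, which one maximum flow computation provides. For three agents this reasoning breaks down. Arbitrary three-dimensional arrays express maximum independent set in tripartite graphs, which is NP-hard \citep{Pol}. We must therefore use \eqref{eq:monge}.

\subsection{Nonnegative Subarrays}

In this subsection, $G$ is any $n$-dimensional integer Monge array with entries of absolute value at most a given $U\ge1$. We continue to call its positions cuts. An \emph{index} is a pair $(i,k)$, where $k$ is a position along dimension $i$. There are $J\ge2$ indices in total, and each has a value. The indices of a cut $Z$ are the $n$ pairs $(i,Z_i)$. A \emph{subarray} is a nonempty product $X=X_1\times\dots\times X_n$, where the sets $X_i$ need not be intervals. Its value is the total value of the indices $(i,k)$ with $k\in X_i$. It is \emph{nonnegative} if $G\ge0$ on $X$.

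The idea of the algorithm is as follows. If $G(D)=0$ for some $D\in X$, then \eqref{eq:monge} gives $G(Z)\ge G(Z\wedge D)+G(Z\vee D)$. The parts of $X$ below and above $D$ can then be chosen independently. An optimal $X$ need not contain a useful such $D$, but we can create one. Subtract a common \emph{surcharge} for each of its indices, and raise it until some entry reaches zero. Freeze the surcharges on that cut, and continue on both sides. This is the water-filling procedure behind lexicographically optimal flows and bases \citep{Meg,Fuj}.

The difficulty is that a surcharge can depend on all earlier ones, so we cannot afford to enumerate its possible values. We round surcharges to a geometric grid, as is usual in approximation schemes \citep{Woe}. Here, however, the result remains exact. Surcharges only increase down the recursion, so every index that is exposed to a rounding error carries a surcharge large enough to pay for it.

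We now make this precise. Put $\gamma=1/(3nJ)$. Define a successor operation by $0^+=1/n$ and $\lambda^+=(1+\gamma)\lambda$ for $\lambda>0$. Let $\Lambda$ consist of the terms of the sequence $0,0^+,0^{++},\dots$ that are at most $U$. For a function $\ell$ on indices, write $\ell(Z)=\sum_i\ell(i,Z_i)$, and note that
\begin{equation}\label{eq:modular}
\ell(Z)+\ell(D)=\ell(Z\wedge D)+\ell(Z\vee D).
\end{equation}
For cuts $A\le B$, an index $(i,k)$ is a \emph{boundary} index if $k\in\{A_i,B_i\}$, and is \emph{interior} if $A_i<k<B_i$. A \emph{corner} is a cut in $\prod_i\{A_i,B_i\}$. The dynamic program has four ingredients.

\begin{enumerate}
\item A \emph{state} is a tuple $\sigma=(A,B,\mu,\ell)$ with $A\le B$ and $\mu\in\Lambda$. The surcharge $\ell$ takes values in $\{0\}\cup(\Lambda\cap[\gamma\mu,\mu])$ on boundary indices and is zero elsewhere. We require $G(Z)\ge\ell(Z)$ for every corner $Z$.

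\item A \emph{split} of $\sigma$ consists of a cut $D$ with $A\le D\le B$ that has at least one interior index, and a number $\lambda\in\Lambda$ with $\lambda\ge\mu$. The split \emph{picks} the interior indices of $D$. Let $\ell^*$ equal $\lambda$ on these indices and $\ell$ elsewhere. We require
\begin{align}
G(Z)&\ge\ell^*(Z)\qquad\text{for all }Z\in\textstyle\prod_i\{A_i,D_i,B_i\},\label{eq:s1}\\
G(D)&\le\ell^*(D)+n\gamma\lambda.\label{eq:s2}
\end{align}

\item The \emph{children} of the split are $\sigma_1=(A,D,\lambda,\ell_1)$ and $\sigma_2=(D,B,\lambda,\ell_2)$. Here $\ell_j$ agrees with $\ell^*$ on those boundary indices of $\sigma_j$ where $\ell^*\ge\gamma\lambda$, and is zero elsewhere. By \eqref{eq:s1}, the children are states. Since $\ell^*$ vanishes on their interiors, every cut $Z$ between the two ends of $\sigma_j$ satisfies
\begin{equation}\label{eq:forget}
\ell^*(Z)-n\gamma\lambda\ \le\ \ell_j(Z)\ \le\ \ell^*(Z).
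\end{equation}

\item Writing $v_\sigma(D)$ for the total value of the picked indices, the recursion is
\begin{equation}\label{eq:dp}
\OPT(\sigma)=\max\Big\{0,\ \max_{\text{splits }(D,\lambda)}\big(v_\sigma(D)+\OPT(\sigma_1)+\OPT(\sigma_2)\big)\Big\}.
\end{equation}
\end{enumerate}

The interior of $\sigma$ is the disjoint union of the picked indices and the interiors of the two children. So the recursion terminates, and no index is picked twice. A \emph{plan} for $\sigma$ either stops, or consists of a split and a plan for each child. It has at most $J$ splits, and $\OPT(\sigma)$ is the largest total value picked by a plan.

We first show that plans produce nonnegative subarrays.

\begin{prop}\label{prop:sound}
Consider a plan for $(A,B,\mu,\ell)$ with $\kappa$ splits. Let $h(i,k)$ be the number $\lambda$ of the split that picks $(i,k)$, and let $h$ be zero on all other indices. Every cut $Z$ made of boundary indices and picked indices satisfies
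\[
G(Z)\ \ge\ \ell(Z)+\Big(1-\frac{\kappa}{J}\Big)h(Z)\ \ge\ 0 .
\]
\end{prop}
\begin{proof}
The second inequality holds because $\kappa\le J$. We prove the first by induction on $\kappa$. If $\kappa=0$, then $Z$ is a corner, and the claim is part of the definition of a state.

Otherwise let $(D,\lambda)$ be the first split. If $Z\in\prod_i\{A_i,D_i,B_i\}$, then \eqref{eq:s1} gives $G(Z)\ge\ell^*(Z)=\ell(Z)+h(Z)$. So assume that some index of $Z$ is interior to a child. Let $h_j$ be the sum of $h$ over the indices of $Z$ that are interior to $\sigma_j$. All later splits use numbers that are at least $\lambda$, so
\begin{equation}\label{eq:pay}
h_1+h_2\ge\lambda .
\end{equation}

The cut $Z\wedge D$ consists of boundary indices of $\sigma_1$ and the indices counted in $h_1$. Likewise, $Z\vee D$ consists of boundary indices of $\sigma_2$ and the indices counted in $h_2$. Each child's plan has at most $\kappa-1$ splits. The induction hypothesis and \eqref{eq:forget} give
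\begin{align*}
G(Z\wedge D)&\ge\ell^*(Z\wedge D)-n\gamma\lambda+\Big(1-\frac{\kappa-1}{J}\Big)h_1,\\
G(Z\vee D)&\ge\ell^*(Z\vee D)-n\gamma\lambda+\Big(1-\frac{\kappa-1}{J}\Big)h_2 .
\end{align*}
Add these and subtract \eqref{eq:s2}. Using \eqref{eq:monge}, \eqref{eq:modular} and $3n\gamma=1/J$, and then \eqref{eq:pay}, we obtain
\[
G(Z)\ \ge\ \ell^*(Z)-\frac{\lambda}{J}+\Big(1-\frac{\kappa-1}{J}\Big)(h_1+h_2)\ \ge\ \ell^*(Z)+\Big(1-\frac{\kappa}{J}\Big)(h_1+h_2).
\]
Finally, $\ell^*(Z)=\ell(Z)+h_0$, where $h_0=h(Z)-h_1-h_2\ge0$. The claim follows.
\end{proof}

Conversely, the rounding excludes no nonnegative subarray.

\begin{prop}\label{prop:complete}
Let $X$ be a nonnegative subarray with least cut $A^0$ and greatest cut $B^0$. Then $(A^0,B^0,0,0)$ is a state, and some plan for it picks exactly the interior indices of $X$.
\end{prop}
\begin{proof}
Call a state $(A,B,\mu,\ell)$ \emph{safe} if $A,B\in X$ and the following holds for $\lambda=\mu$:
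\begin{equation}\label{eq:safe}
G(Z)\ge\ell(Z)+\lambda\cdot\inn(Z)\qquad\text{for all }Z\in X\text{ with }A\le Z\le B.
\end{equation}
Here $\inn(Z)$ is the number of indices of $Z$ that are interior to the state. Since $X$ is nonnegative, $(A^0,B^0,0,0)$ is a safe state. We show that every safe state has a plan that picks exactly the indices of $X$ interior to it, by induction on their number. If there are none, the plan stops.

Otherwise let $\lambda\ge\mu$ be the largest element of $\Lambda$ for which \eqref{eq:safe} holds. Then \eqref{eq:safe} fails for $\lambda^+$. If $\lambda^+\le U$, this follows from the choice of $\lambda$. If $\lambda^+>U$, it follows because some cut in \eqref{eq:safe} has an interior index and $G\le U$. Hence there is a cut $D\in X$ between $A$ and $B$ with
\[
\ell(D)+\lambda\inn(D)\ \le\ G(D)\ <\ \ell(D)+\lambda^+\inn(D).
\]
In particular, $\inn(D)\ge1$.

We check that $(D,\lambda)$ is a split. Condition \eqref{eq:s1} is a special case of \eqref{eq:safe}. If $\lambda>0$, then $\lambda^+-\lambda=\gamma\lambda$, which gives \eqref{eq:s2}. If $\lambda=0$, then $\mu=0$ and $\ell=0$, so $G(D)<\inn(D)/n\le1$. As $G(D)$ is an integer, \eqref{eq:s2} holds again.

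For $Z\in X$ between the ends of $\sigma_j$, let $\inn_j(Z)$ count its indices interior to $\sigma_j$. Then
\[
\ell_j(Z)+\lambda\inn_j(Z)\ \le\ \ell^*(Z)+\lambda\inn_j(Z)\ =\ \ell(Z)+\lambda\inn(Z)\ \le\ G(Z).
\]
So both children are safe, and the induction hypothesis supplies their plans.
\end{proof}

\begin{thm}\label{thm:monge}
In an $n$-dimensional integer Monge array with $J$ indices and entries bounded by $U$ in absolute value, one can find a nonnegative subarray of maximum value, or decide that there is none. The time and the number of entries evaluated are at most $J^{O(n)}$ times a fixed polynomial in $\log U$ and the encoding length of the values. The same holds if the least and greatest cut of the subarray are prescribed.
\end{thm}
\begin{proof}
Fix the least cut $A$ and the greatest cut $B$. If $G$ is negative at a corner, there is no solution. Otherwise, by Propositions~\ref{prop:sound} and~\ref{prop:complete}, the optimum is the value of the boundary indices plus $\OPT(A,B,0,0)$, and an optimal plan gives the subarray. If $A$ and $B$ are not prescribed, try all pairs.

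It remains to bound the cost of \eqref{eq:dp}. We have $n\le J$, there are at most $J^n$ cuts, and $|\Lambda|=O(nJ\log(2nU))$. Given $\mu$, each of the at most $2n$ boundary surcharges has $O(\gamma^{-1}\log\gamma^{-1})=J^{O(1)}$ possible values. So there are $J^{O(n)}|\Lambda|$ states. Each has at most $J^n|\Lambda|$ candidate splits, and testing one takes at most $3^n$ evaluations of $G$. The numbers in $\Lambda$ are rationals of length polynomial in $J$ and $\log U$.
\end{proof}

We can now answer the question from the introduction.

\begin{thm}\label{thm:main}
The charge scheduling problem with $n$ agents and $K$ triples can be solved in time $K^{O(n)}N^{O(1)}$. This holds for unbounded demand and arbitrary speed limits, and more generally for polymatroid supply. In particular, all these variants are in P for every fixed $n$.
\end{thm}
\begin{proof}
The array of Proposition~\ref{prop:cuts} has $J=K+2n\le3K$ indices. Its entries can be evaluated in polynomial time, and their absolute values are at most $\rho(\{1,\dots,n\}\times T)+nW$. Apply Theorem~\ref{thm:monge} with the dummies as the least and greatest cut. By Proposition~\ref{prop:cuts}, this yields a most valuable set of triples that can be met together.

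An allocation meeting them is found by linear programming. For a general polymatroid, the constraints can be separated by submodular function minimization, so this also takes polynomial time \citep{GLS}.
\end{proof}

Together with Proposition~\ref{prop:uniform}, this gives the following.

\begin{cor}
For every fixed number of chains, $Q|\mathit{chains},\mathit{pmtn}|\sum v_jU_j$ is in P.
\end{cor}

\subsection{A Matching Lower Bound}

Both of our reductions use the same device. Suppose that for each agent $i$ and period $t$ we have a set $L_{i,t}=\{l_1<l_2<\cdots\}$ of positive integers, called \emph{levels}. Put $l_0=0$, and give the agent the triples $(l_j-l_{j-1},\,t,\,l_j)$ for $j\ge1$. In period $t$ the agent then earns its charge, rounded down to $L_{i,t}\cup\{0\}$. Welfare is therefore at most $\sum_tM_t$, with equality if and only if
\begin{equation}\label{eq:levels}
\sum_i\bar a_i(t)=M_t\quad\text{for all }t,\qquad\text{and}\qquad\bar a_i(t)\in L_{i,t}\cup\{0\}\quad\text{for all }i,t.
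\end{equation}

Deciding whether a graph on $q$ vertices has a clique of size $r$ is W[1]-hard with parameter $r$ \citep{DF}. Under ETH, it cannot be done in time $f(r)q^{o(r)}$ for any computable $f$ \citep{CHKX}. We store one vertex in the charge of each agent. To stop the agents from changing their vertices by trading energy, we use the classical fact that the moment curve is neighborly \citep{Gale}.

\begin{thm}\label{thm:lower}
Charge scheduling with multiple deadlines is W[1]-hard with parameter $n$. Under ETH, it cannot be solved in time $f(n)N^{o(n)}$ for any computable $f$. Both statements hold in each of the three speed models, even with unit supply and with all demands and values at most $|T|$.
\end{thm}
\begin{proof}
Take a simple graph on $\{1,\dots,q\}$ and a number $r$ with $2\le r\le q$. We use $n=r+5$ agents, at first with unbounded speed. Let
\[
Y=qn^5,\qquad b=2Yn^5+1,\qquad c_g=\sum_{e=0}^4(gb)^e\quad(g=1,\dots,n).
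\]

\begin{lem*}
If integers $z_g$ with $|z_g|\le2Y$ satisfy $\sum_gz_gc_g=0$, then $\sum_gz_gp(g)=0$ for every polynomial $p$ of degree at most four.
\end{lem*}
\begin{proof}
The integers $\alpha_e=\sum_gz_gg^e$ satisfy $\sum_{e=0}^4\alpha_eb^e=0$ and $|\alpha_e|<b$. The first nonzero $\alpha_e$ would be divisible by $b$, so all five vanish.
\end{proof}

In each period, some agents are \emph{active}, and every agent has a set of permitted \emph{offsets}. The \emph{resting} offsets of agent $g$ are the numbers $xc_g$, for integers $x$ with $|x|\le Y$. In period~1 all agents are active and have their resting offsets. Then, for each pair $i<j\le r$, there are two consecutive periods in which only $i$ and $j$ are active.
\begin{itemize}
\item In the first, the \emph{test}, agent $i$ has the offsets $xc_i+yc_j$ for all ordered pairs $(x,y)$ of adjacent vertices. Agent $j$ has only the offset $0$. All others have their resting offsets.
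\item In the second, every agent has its resting offsets.
\end{itemize}
All offsets have absolute value at most $R=2Yc_n$. Put $H=2nR$. The \emph{base} of an agent in period $t$ is $H$ times the number of periods up to and including $t$ in which it is active. Its levels are its base plus its permitted offsets. The supply $m_t$ is $H$ times the number of active agents, so $M_t$ is the sum of the bases.

In \eqref{eq:levels} no charge can be zero, since the total would then be at most $M_t-H+(n-1)R<M_t$. Also, an active agent can move between any two offsets without losing charge, since $H\ge2R$. Hence welfare $\sum_tM_t$ is attainable if and only if permitted offsets can be chosen so that they sum to zero in each period, and no agent's offset decreases in a period in which it is inactive. We show that this is equivalent to the existence of a clique of size $r$.

\begin{enumerate}
\item Let $x_1,\dots,x_r$ be a clique. For $g>r$, let $\pi_g$ be the Lagrange basis polynomial of $g$ for the nodes $r+1,\dots,r+5$. It has degree four and is integral at five consecutive integers, hence at all integers. Moreover, $|\pi_g(i)|\le n^4$ for $1\le i\le r$. So $x_g=-\sum_{i\le r}x_i\pi_g(i)$ is an integer with $|x_g|\le Y$. As $c_g$ is a polynomial of degree four in $g$, interpolation gives $\sum_{g=1}^nx_gc_g=0$. Let agent $g$ have offset $x_gc_g$ throughout, except that in their test $i$ and $j$ have offsets $x_ic_i+x_jc_j$ and $0$. Both conditions hold.

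\item Suppose that such offsets exist. In period $t$, define $x_g(t)$ by writing each resting offset as $x_g(t)c_g$. In the test of $i$ and $j$, let $(x_i(t),x_j(t))$ be a pair of adjacent vertices that gives the offset of $i$. Then $\sum_gx_g(t)c_g=0$ for all $t$.

For $t\ge2$, let $i$ and $j$ be the active agents, and put $z_g=x_g(t)-x_g(t-1)$. The lemma applies to $z$, and $z_g\ge0$ for $g\notin\{i,j\}$. Taking $p(g)=(g-i)^2(g-j)^2$ shows that all these $z_g$ are zero. Taking $p(g)=g-j$ and $p(g)=g-i$ then gives $z_i=z_j=0$. So $x_g(t)$ does not depend on $t$, and the tests show that $x_1,\dots,x_r$ are pairwise adjacent vertices.
\end{enumerate}

All numbers, and the number of triples, are bounded by a fixed polynomial in $q$. We may therefore replace each period $t$ by $m_t$ periods of unit supply, with its deadlines at the last of them. The new horizon equals the total supply, which exceeds every demand and value. With unit supply, speed limits of $1$ and of $\infty$ are equivalent, so the instance belongs to all three speed models. Since $n=r+5$ and $N=q^{O(1)}$, both statements follow.
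\end{proof}

\subsection{Partial Credit}

Theorem~\ref{thm:main} depends on the form of the valuations as well as on the number of agents. Suppose that an agent may also state \emph{partial-credit} triples $(v,d,w)$ with $w>0$, which pay $v\cdot\min\{1,\bar a_i(d)/w\}$. If all triples are of this kind, the problem is a linear program. For a fixed fleet, each kind of triple is thus easy by itself, but the mixture is hard.

\begin{thm}\label{thm:partial}
If both ordinary and partial-credit triples are allowed, then charge scheduling with gaps and unbounded demand is NP-hard for three agents.
\end{thm}
\begin{proof}
We reduce from subset sum, with positive integers $u_1,\dots,u_q$ and target $u$. Periods~1 and~2 have supply $1$, available only to agent~1 and only to agent~2, respectively. For $j=1,\dots,q$, periods $2j+1$ and $2j+2$ each have supply $u_j$. The former is available to agents~1 and~2, and the latter to agents~1 and~3.

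Put $\beta_j=1+u_1+\dots+u_j$, with $\beta_0=1$. Agent~1 has the levels $\{1\}$ in periods~1 and~2, the levels $\{\beta_{j-1},\beta_j\}$ in period $2j+1$, and $\{\beta_j\}$ in period $2j+2$. Agent~2 has the single level $1+u$ in the last period. Agent~2 in every other period $t$, and agent~3 in every period $t$, has the partial-credit triple $(M_{|T|},t,M_{|T|})$. This triple pays exactly the agent's charge.

As before, welfare is at most $\sum_tM_t$. Equality requires that no supply is wasted, so agents~1 and~2 receive their initial units. It therefore holds exactly when nothing is wasted, agent~1 is always at one of its levels, and agent~2 ends with charge $1+u$. The condition on agent~1 says that, for each $j$, it takes everything in one of the periods $2j+1$ and $2j+2$, and nothing in the other. Agent~2 receives $u_j$ if agent~1 takes the later period, and receives nothing from this pair otherwise. So equality is attainable if and only if some of the $u_j$ sum to $u$.
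\end{proof}

\section{Discussion and Future Work}

With unbounded demand, fixing the horizon leaves charge scheduling NP-hard, whereas fixing the number of vehicles puts it in P. We discuss two uses of this result and some questions that remain.

\subsection{Firm Contracts}

In a large fleet, most vehicles may have contracts that the provider must honor. Such vehicles do not contribute to the exponent.

\begin{cor}
Suppose that, besides $n$ agents with $K$ optional triples, there are any number of agents whose triples must all be met. One can find an optimal allocation, or detect infeasibility, in time $K^{O(n)}N^{O(1)}$.
\end{cor}
\begin{proof}
Write a cut as $(Z,Z')$, where $Z'$ belongs to the additional agents, and let $G'(Z)=\min_{Z'}G(Z,Z')$. Applying \eqref{eq:monge} to two minimizers shows that $G'$ is a Monge array. Evaluating it means minimizing a submodular function over a product of chains, which takes polynomial time \citep{GLS}. By Proposition~\ref{prop:cuts}, a set of optional triples can be met together with the contracts exactly when its subarray of $G'$, including the dummies, is nonnegative. Now proceed as in Theorem~\ref{thm:main}.
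\end{proof}

\subsection{Truthful Reports}

\citet{dWAC} point out that the Vickrey--Clarke--Groves mechanism calls for optimal allocations, and they propose discretizing time and demand to make these computable. For a fixed number of agents, polynomial time is achievable without discretization. If supply and speed limits are public, then $n+1$ applications of Theorem~\ref{thm:main} give the allocation and all payments. Reporting one's true triples is then a dominant strategy.

\subsection{Faster Algorithms}

We have not tried to minimize the constant in the exponent, and for small demands Proposition~\ref{prop:simple} is the more practical method. It would be useful to know the best running time for three or four vehicles. Theorem~\ref{thm:lower} concerns exact solutions only. We do not know whether, with gaps or fixed speeds, a $(1-\varepsilon)$-approximation can be found in time $f(n,\varepsilon)N^{O(1)}$. We also leave open whether the subarray problem of Theorem~\ref{thm:monge} can be solved in time polynomial in the number of entries when the dimension is part of the input.

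\end{document}
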